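# Non-specific reinforcement on arbitrary separable bags

Claude

*Autonomous unpublished manuscript*

## – a Hebbian mistake bound and its conditional near-optimality –

**A student who classifies a bag of $L$ patterns, and hears only how many answers were wrong, is not told which of them to correct. The Association-Reinforcement (AR) Hebb rule of Kühn and Stamatescu [1, 2] corrects all of them alike. Its success has been demonstrated for large perceptrons and particular distributions of independent patterns [1–3]. We ask what this indiscriminate treatment costs when the bags are arbitrary and a teacher perceptron separates the patterns with margin $\gamma$. We show that a variant of the rule, which answers at random with probability equal to its running average error, makes at most $6L\sqrt T/\gamma$ expected mistakes on $T$ bags. A student with unlimited computing power, who sees each bag whole, needs at most $12L\ln(2L)/\gamma^2$. Our main result is that efficient students cannot obtain this advantage if the learning with errors problem [4] is hard. For any fixed $\delta>0$, every polynomial-time student can then be forced to make $(LT)^{-\delta}L\sqrt T/\gamma$ expected mistakes, provided $LT$ is large, $L$ and $1/\gamma$ are at least $(LT)^\delta$, and $T\ge1/\gamma^2$. In this range, and under this assumption, indiscriminate replay has the best worst-case exponents of any efficient student, in all three parameters at once.**

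The perceptron convergence theorem [5] needs no statistical model of the environment. With feedback on each pattern, a margin $\gamma$ guarantees at most $1/\gamma^2$ mistakes. The theory of the AR-Hebb rule rests instead on flow equations for unbiased patterns [1, 2] or for two Gaussian clusters [3]. Yet the situations that motivate it, such as the moves along a path, produce bags whose members depend strongly on one another.

Kühn and Stamatescu justify indiscriminate correction by a symmetry argument: the feedback singles out no pattern, so the update should not either [1]. However, a student also sees the patterns and can compare different bags, and this may well reveal where the errors lie. It is therefore natural to ask whether indiscriminate replay has a convergence theorem of its own, and how much a cleverer student could gain over it.

We use the "average error" problem of [1]. Patterns are vectors $\boldsymbol\xi\in\{\pm1\}^N$. The teacher has weights $\mathbf B$ with $\mathbf B\cdot\mathbf B=N$ and assigns the class $t=\operatorname{sign}(\mathbf B\cdot\boldsymbol\xi)$. Our only condition is that every pattern presented has *margin* $\gamma$:

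$$|\mathbf B\cdot\boldsymbol\xi|\ge\gamma N. \tag{1}$$

Bag $q$ contains $L$ patterns $\boldsymbol\xi_1,\dots,\boldsymbol\xi_L$, which may depend on earlier bags and answers. The student answers $s_1,\dots,s_L$ and is told the fraction $e_q$ of wrong answers. We study the total number of mistakes, $M_T=L\sum_{q\le T}e_q$. Angled brackets denote expectations.

Our student starts from $\mathbf J=0$. Its own classifications are $\hat s_l=\operatorname{sign}(\mathbf J\cdot\boldsymbol\xi_l)$, with $\operatorname{sign}0=1$. On bag $q$ it *guesses* with probability

$$\bar e_q=\frac1q\Big(1+\sum_{q'<q}e_{q'}\Big). \tag{2}$$

If it does not guess, it answers $s_l=\hat s_l$ and leaves its synapses alone. If it guesses, it chooses the $s_l$ independently and uniformly, and makes the AR-Hebb step

$$\Delta\mathbf J=\frac{\lambda_q-e_q}{\sqrt N}\sum_{l=1}^L s_l\boldsymbol\xi_l,\qquad \lambda_q=\frac1L\,\#\{l:s_l\ne\hat s_l\}. \tag{3}$$

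As in the coarse-grained form of the rule [2], association and unlearning are combined into one step per bag. The associative strength $\lambda_q$ is now the error that the student would receive if its own classifications were right. The running average error, which tunes $\lambda$ in [1, 3], here sets the frequency of guessing. Every pattern is replayed with the same coefficient, and neither $\gamma$ nor $T$ has to be known.

**Theorem 1.** *For all $N,L,T$ and every sequence of bags with margin $\gamma$, the rule (2), (3) satisfies*

$$\langle M_T\rangle\le 6L\sqrt T/\gamma .$$

Correlating random actions with a reward measured against a baseline goes back at least to Williams [6]. Forced exploration gives the Banditron its $\sqrt T$ bound for separable multiclass data [7]. The closest general results for our kind of feedback are those of Shibukawa et al. on bandit structured prediction [8]. They treat surrogate regret and do not assume separability. Their bounds are of order $\sqrt{2^LT}$ for the $2^L$ answer vectors considered here, or of order $T^{2/3}$ without the exponential factor.

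The information in the feedback permits far better performance than Theorem 1.

**Theorem 2.** *There is a deterministic student, who sees each bag whole before answering and has unlimited computing time, such that on every sequence of bags with margin $\gamma$,*

$$M_T\le 12L\ln(2L)/\gamma^2\qquad\text{for all }T.$$

The proof adapts the weighted copies of Auer and Long [9]. An analogous bound for multiclass bandit feedback is due to Daniely and Helbertal [10]. For $T$ much larger than $1/\gamma^2$, the Hebbian student thus appears wasteful. We show that efficient students cannot avoid this waste.

We use the standard decisional *learning with errors* (LWE) assumption [4], with polynomial modulus, in the following form. There are moduli $P=P(n)$ with $8\le P\le n^{O(1)}$, and noise distributions on the integers of $[-P/8,P/8]$, with this property. Draw a key $\boldsymbol\sigma$ uniformly from $\mathbb Z_P^n$, and form samples

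$$(\mathbf a,\ \mathbf a\cdot\boldsymbol\sigma+\eta \bmod P)$$

with independent uniform $\mathbf a\in\mathbb Z_P^n$ and independent noise $\eta$. Then, for every constant $C$ and all large $n$, no circuit of size $n^C$ distinguishes a list of such samples from a uniformly random list with advantage above $n^{-C}$.

Call a student *efficient* if its running time is bounded by a fixed polynomial in $N,L,T$. It may be randomized, know all parameters, remember everything, and see each bag whole. It need not be a neural network.

**Theorem 3.** *Assume LWE. Fix $\delta>0$ and an efficient student. Suppose that $LT$ is sufficiently large and*

$$L\ge(LT)^\delta,\qquad (LT)^\delta\le1/\gamma\le\sqrt T. \tag{4}$$

*Then there are a dimension $N\le1/\gamma^2$, a teacher, and a distribution over bags with margin $\gamma$, such that on $T$ independent bags from this distribution*

$$\langle M_T\rangle\ge (LT)^{-\delta}\,L\sqrt T/\gamma. \tag{5}$$

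*If, for some $c>0$, LWE holds with circuit size and inverse advantage $2^{n^c}$, then $(LT)^\delta$ can be replaced in (4) and (5) by a fixed power of $\log(LT)$.*

In the related multiclass problem, Beygelzimer et al. [11] prove a lower bound for algorithms that ignore their unsuccessful rounds, and NP-hardness of finding a consistent linear classifier. Golowich, Moitra and Rohatgi [12] show that exploration can be cryptographically harder than prediction in specially constructed decision processes. Theorem 3 concerns a single perceptron, covers all efficient students, and matches an explicit rule in $L$, $T$ and $\gamma$. We know of no earlier bound of this kind for error-count feedback.

Two ingredients of the proof are familiar. Following Klivans and Sherstov [13], decryption can be expressed by quadratic threshold functions. This lets us make bags with many positive patterns look like bags with none. If the former are rare, the student faces the dilemma of "apple tasting" [14]: it must either probe many harmless bags or miss the others. This accounts for $\sqrt T$.

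The difficulty is the full factor $L$. A student can probe cheaply by changing a few answers per bag, and the counts it receives then depend on the secret key. A random number of positive patterns would drown this signal, as in the noise flooding used in cryptography [15]. But that number is itself hidden only by the key under attack, so the argument would be circular.

We break the circle with about $\log L$ independent keys. They govern levels containing fewer than $2,4,8,\dots$ positive patterns. Probes rarely hit the sparsest level, which therefore stays hidden. Its random count masks the probes that hit the next level, which then stays hidden too, and so on. Each level is hit about twice as often as the previous one, but has twice as much noise protecting it.

To summarize, on dependent bags the case for indiscriminate replay is a computational one. Theorem 3 is a worst-case statement. Its environment depends on $T$, and it makes no claim for fixed $L$ or fixed $\gamma$ as $T\to\infty$. The illustrations at the end show why guessing is needed, and how independent patterns make it unnecessary.

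### *Elements of the analysis*

Write $\mathbf x=\boldsymbol\xi/\sqrt N$ and $\mathbf b=\mathbf B/\sqrt N$. These are unit vectors, and (1) reads $t\,\mathbf b\cdot\mathbf x\ge\gamma$.

We shall use Novikoff's argument [5] in an averaged form. Suppose $\mathbf J$ starts at zero and, conditionally on the past, step $q$ satisfies

$$\mathbf b\cdot\langle\Delta\mathbf J\rangle\ge\gamma\mu_q,\qquad \mathbf J\cdot\langle\Delta\mathbf J\rangle\le0,\qquad \langle|\Delta\mathbf J|^2\rangle\le C\mu_q \tag{6}$$

for some $\mu_q\ge0$. Put $W=\sum_{q\le T}\langle\mu_q\rangle$. After $T$ steps we have $\gamma W\le\langle\mathbf b\cdot\mathbf J\rangle\le\langle|\mathbf J|^2\rangle^{1/2}\le\sqrt{CW}$. Hence

$$\sum_{q\le T}\langle\mu_q\rangle\le C/\gamma^2. \tag{7}$$

**Proof of Theorem 1.** Condition on the past and on the patterns of bag $q$. Put $u_l=(t_l-\hat s_l)/2$. Thus $u_l=t_l$ where the student's own classification is wrong, and $u_l=0$ elsewhere. Let $k=L\epsilon_q$ be the number of nonzero $u_l$.

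When the student guesses, $\lambda_q-e_q=L^{-1}\sum_l s_lu_l$. Averaging over the random signs gives

$$\langle\Delta\mathbf J\rangle=\frac1L\sum_lu_l\mathbf x_l,\qquad
\langle|\Delta\mathbf J|^2\rangle=\frac1{L^2}\Big(kL+2\sum_{l\ne l'}u_lu_{l'}\,\mathbf x_l\cdot\mathbf x_{l'}\Big)\le3\epsilon_q .$$

We also have $u_l\,\mathbf J\cdot\mathbf x_l\le0$ and $u_l\,\mathbf b\cdot\mathbf x_l\ge\gamma|u_l|$. Including the probability of guessing, (6) holds with $\mu_q=\bar e_q\epsilon_q$ and $C=3$. Therefore

$$\sum_{q\le T}\langle\bar e_q\epsilon_q\rangle\le3/\gamma^2. \tag{8}$$

Now let $S_q=q\bar e_q$, so that $1\le S_q\le q$ and $S_{q+1}=S_q+e_q$. Put $\Phi_q=S_q(S_q+1)/q$. Since $e_q^2\le e_q$,

$$S_{q+1}(S_{q+1}+1)\le S_q(S_q+1)+2(S_q+1)e_q .$$

The conditional mean of $e_q$ is at most $S_q/(2q)+\epsilon_q$. Inserting this and dividing by $q+1$, we obtain, conditionally,

$$\langle\Phi_{q+1}\rangle\le\Phi_q+\frac{2(S_q+1)}{q+1}\,\epsilon_q\le\Phi_q+4\bar e_q\epsilon_q .$$

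The cost of guessing has been absorbed by the denominator of $\Phi$. With $\Phi_1=2$ and (8) we get $\langle\Phi_{T+1}\rangle\le14/\gamma^2$, and so $\langle S_{T+1}^2\rangle\le28T/\gamma^2$. Since $M_T\le LS_{T+1}$, the theorem follows. ∎

**Proof of Theorem 2.** The student keeps a weighted population of perceptrons, initially just $\mathbf J=0$ with weight 1. On each bag, every member proposes a vector $\mathbf v\in\{\pm1\}^L$ of classifications. The feedback reveals $\mathbf s\cdot\mathbf t$. Call a member *refuted* if $\mathbf s\cdot\mathbf v\ne\mathbf s\cdot\mathbf t$.

If some proposal carries at least $1/3$ of the weight, the student answers with it. Whenever $e_q>0$, all its supporters are refuted.

Otherwise, two proposals $\mathbf v,\mathbf v'$ drawn independently by weight coincide with probability at most $1/3$. If they differ, a uniform $\mathbf s$ has $\mathbf s\cdot\mathbf v=\mathbf s\cdot\mathbf v'$ with probability at most $1/2$. So there is an $\mathbf s$ with $\Pr(\mathbf s\cdot\mathbf v=\mathbf s\cdot\mathbf v')\le2/3$, and the student answers with it. No value of $\mathbf s\cdot\mathbf v$ then carries more than $\sqrt{2/3}<5/6$ of the weight.

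In both cases, a bag with $e_q>0$ refutes at least $1/6$ of the weight. After such a bag, replace each refuted $\mathbf J$ by the $L$ members $\mathbf J-v_l\mathbf x_l$, each with $1/(2L)$ of its weight. The total weight is multiplied by at most $11/12$.

A refuted member has misclassified some pattern, so one of its replacements is a true perceptron step. By (7), with $\mu=C=1$, a line of descent consisting of such steps has length at most $\gamma^{-2}$. The total weight therefore never falls below $(2L)^{-1/\gamma^2}$. Consequently at most $12\ln(2L)/\gamma^2$ bags have $e_q>0$, and each costs at most $L$ mistakes. ∎

**Proof of Theorem 3.**

*(i) From ciphertexts to patterns.* An encryption of a bit $\beta$ under the key $\boldsymbol\sigma$ is an LWE sample $(\mathbf a,c)$ with $\beta\lfloor P/2\rfloor$ added to its last entry. Represent residues by $0,\dots,P-1$, and compute $u=c-\mathbf a\cdot\boldsymbol\sigma$ over the integers. Then $|u|<nP^2$. For the $w=2nP$ integers $-nP\le j<nP$, put

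$$f_j=P^2-4\big(2u-(2j+1)P\big)^2 .$$

This has the sign of $P/4-|u-(j+\frac12)P|$. If $\beta=0$, then $u$ is within $P/8$ of a multiple of $P$, and all $f_j$ are negative. If $\beta=1$, then $u$ is within $P/8+1/2<P/4$ of exactly one $(j+\frac12)P$, with $j$ in the stated range. That $f_j$ is positive and the others are negative. In all cases $|f_j|\ge1$.

With $\sigma_0=1$, expand $f_j=\sum_{i,i'=0}^nF_{ii'}\sigma_i\sigma_{i'}$. The integers $F_{ii'}$ depend only on $(\mathbf a,c,j)$ and have absolute value at most $D=37n^2P^4$. Encode each by a block of $D+F_{ii'}$ plus signs and $D-F_{ii'}$ minus signs. This gives a vector

$$\boldsymbol\phi(\mathbf a,c;j)\in\{\pm1\}^{N_0},\qquad N_0=2D(n+1)^2,$$

which is defined for every $(\mathbf a,c)$ and can be computed without the key. Let $\boldsymbol\psi(\boldsymbol\sigma)$ have the entry $\sigma_i\sigma_{i'}$ throughout block $(i,i')$. Then

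$$\boldsymbol\psi\cdot\boldsymbol\phi=2f_j,\qquad|\boldsymbol\psi|\le P^2\sqrt{N_0}. \tag{9}$$

Thus an encryption of $\beta$ supplies $w$ patterns, exactly $\beta$ of which are positive. Put $\Gamma=P^2N_0$. We have $w\le\Gamma\le n^{C_0}$ for a constant $C_0$ and all large $n$.

*(ii) Parameters.* Take $n=\lfloor(LT)^{\delta/(8C_0)}\rfloor$. Let $h$ be the largest integer with $h2^hw\le L$, and set

$$G=2^h,\quad \Lambda=2^{11}h^2\Gamma,\quad d=\Big\lfloor\frac1{\gamma^2\Lambda^4}\Big\rfloor,\quad T_0=\Big\lceil\frac T{2d}\Big\rceil,\quad\theta=\frac1{\Lambda\sqrt{T_0}} .$$

For large $LT$ we have $\Lambda^4\le(LT)^\delta$. Condition (4) and the maximality of $h$ then give

$$h\ge1,\qquad d\ge1,\qquad G\ge\frac L{4hw}\ge\frac{512L}\Lambda,\qquad T_0\ge\frac{T}{2d}\ge\frac{\Lambda^4}2\ge(64\Lambda)^2. \tag{10}$$

Moreover, $LT$ is polynomial in $n$. We use LWE only through the following consequence:

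> (∗) For large $LT$, circuits of any fixed polynomial size in $LT$ distinguish LWE samples from uniform ones with advantage at most $\zeta=1/(8L)$.

Under the stronger assumption, take instead $n=\lceil(\log LT)^{2/c}\rceil$. Then (∗) still holds and $\Lambda^4$ is bounded by a power of $\log(LT)$. The rest of the proof is the same in both cases.

*(iii) The environment.* There are $d$ *topics*, each with *levels* $r=1,\dots,h$. Each pair $\kappa$ of a topic and a level has an independent uniform key $\boldsymbol\sigma_\kappa$.

Let $K<2dh$ be the least power of two with $K\ge dh$. Assign to the pairs $\kappa$ distinct rows $\mathbf y_\kappa$ of a $K\times K$ Hadamard matrix. A ciphertext belonging to $\kappa$ is presented as the $w$ patterns $\boldsymbol\xi=\mathbf y_\kappa\otimes\boldsymbol\phi(\mathbf a,c;j)$, and the teacher is

$$\mathbf B\propto\sum_\kappa\mathbf y_\kappa\otimes\boldsymbol\psi(\boldsymbol\sigma_\kappa).$$

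By orthogonality of the rows and (9), the class of $\boldsymbol\xi$ is $\operatorname{sign}f_j$, and

$$\frac{|\mathbf B\cdot\boldsymbol\xi|}{|\mathbf B|\,|\boldsymbol\xi|}\ge\frac{2K}{KP^2\sqrt{N_0}\,\sqrt{KN_0}}=\frac2{\Gamma\sqrt K}\ge\gamma .$$

The dimension is $N=KN_0\le\gamma^{-2}\le T$.

A bag is drawn as follows. Choose its topic uniformly, and declare the bag *loaded* with probability $\theta$. In a loaded bag, draw independent numbers $k_r$ uniformly from $\{0,\dots,2^r-1\}$. In an unloaded bag, put all $k_r=0$.

Each level has $G$ *slots*. At level $r$, a uniformly random set of $k_r$ slots is *marked*. Each slot holds a fresh encryption under the key of its level, of 1 if the slot is marked and of 0 otherwise. This yields $hGw\le L$ patterns, listed in a fixed order. Fill the remaining places with copies of $\mathbf y_\kappa\otimes\boldsymbol\phi(\mathbf 0,0;0)$ for a fixed $\kappa$. This pattern is negative, with the same margin, whatever the keys are.

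Given the keys, the bags are independent and identically distributed.

*(iv) A sequence of games.* Fix a topic. Condition on the sequence of topics, on the keys and bags of all other topics, and on the student's random bits. Suppose our topic occurs at least $T_0$ times. On its first $T_0$ bags the student acts as a deterministic circuit of size polynomial in $LT$, since feedback on the other bags can be computed from the fixed data. We enforce the student's time bound by a clock, so that this circuit is defined on all inputs.

For a bag of our topic, let $A$ be the set of positions answered $+1$. Let $H_r$ be the number of positive patterns of level $r$ in $A$. The number of mistakes on the bag is $|A|+\sum_rk_r-2\sum_rH_r$.

For $0\le r\le h$, define *game $r$* by two changes. The ciphertexts of levels $1,\dots,r$ are replaced by independent uniform elements of $\mathbb Z_P^{n+1}$, although the $k_i$ and the marks are still drawn. The error count is replaced by

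$$E=|A|+\sum_{i=1}^hk_i-2\sum_{i>r}H_i, \tag{11}$$

and the student is told $\min(E,L)$. Game 0 is the real interaction. For $r\ge1$, *game $r'$* is the same as game $r$, except that level $r$ keeps its true ciphertexts.

Put

$$V=\frac G{32h},\qquad M_0=\frac{\theta T_0G}8=\frac{G\sqrt{T_0}}{8\Lambda}.$$

All games end according to the same rules.

1. After the student answers a bag, count its $+1$ answers on all loaded bags so far. If there are more than $V$, it *wins* at once, and no feedback is issued for this bag.
2. Otherwise feedback is issued. If the sum of the counts $E$ so far exceeds $M_0$, the student *loses*.
3. If it completes $T_0$ bags without losing, it wins.

Let $p_r$ and $p_{r'}$ be the winning probabilities. A student who loses game 0 has made more than $M_0$ mistakes. We shall prove $p_0\le1/2$.

Let $X_r$ count the marked slots of level $r$ that contain a position of $A$, summed over all bags for which feedback is issued. By rule 1, $X_r\le V$. In game $r'$, the sum of $H_r$ over these bags is at most $X_r$.

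*(v) From game $r-1$ to game $r'$.* These games show identically distributed patterns. On unloaded bags they give the same feedback. On a loaded bag their counts are, respectively,

$$Y+k_{r-1}-2H_r\qquad\text{and}\qquad Y+k_{r-1},$$

where $Y$ collects the remaining terms and $k_0=0$.

In both games the ciphertexts of level $r-1$ are uniform and $H_{r-1}$ is absent from the count. Hence $k_{r-1}$ influences the game only through this count, and it may be drawn after the student has answered. It is uniform on $2^{r-1}$ consecutive integers, also for $r=1$. Given $Y$ and $H_r$, the two counts therefore differ in total variation by at most $2H_r/2^{r-1}$.

Run the two games with the same keys and patterns, and couple the counts optimally on each bag until they first differ. If they never differ, the outcomes agree. A union bound over the bags, evaluated in game $r'$, gives

$$p_{r-1}\le p_{r'}+4\cdot2^{-r}\langle X_r\rangle_{r'}. \tag{12}$$

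*(vi) From game $r'$ to game $r$.* In game $r'$ the key of level $r$ is used only to produce ciphertexts, because $H_r$ does not occur in (11).

Given $T_0G$ samples that are either LWE or uniform, draw all other data, add $\lfloor P/2\rfloor$ to the samples in marked slots, and play the game. LWE samples produce game $r'$, and uniform samples produce game $r$. The simulation has size polynomial in $LT$, and its auxiliary randomness can be fixed by averaging. It computes both the outcome and $X_r$.

Apply (∗) to the event of winning and to the events $X_r\ge x$ for integers $1\le x\le V$. We obtain

$$p_{r'}\le p_r+\zeta,\qquad\langle X_r\rangle_{r'}\le\langle X_r\rangle_r+V\zeta. \tag{13}$$

In game $r$, the positions of the marks at level $r$ affect neither patterns nor feedback. Conditionally on everything else, each slot of a loaded bag is therefore marked with probability $k_r/G\le2^r/G$. At most $V$ such slots meet $A$ in the bags for which feedback is issued. Thus $\langle X_r\rangle_r\le2^rV/G$.

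The factor $2^r$ cancels against the one in (12), and we find

$$p_{r-1}\le p_r+\frac1{8h}+(1+2V)\zeta .$$

Since $h(1+2V)=h+G/16\le L$, summing over the levels gives

$$p_0\le p_h+\tfrac14. \tag{14}$$

*(vii) The last game.* In game $h$, whether a bag is loaded is independent of the past and of its patterns, and hence of the answers to it. Also $E\ge|A|+k_h$.

By rule 2, the total number of $+1$ answers before the game ends is at most $M_0+L\le2L\sqrt{T_0}$. The expected number on loaded bags is thus at most $2\theta L\sqrt{T_0}=2L/\Lambda$. By Markov's inequality and (10), the probability of winning by rule 1 is at most

$$\frac{2L}{\Lambda V}=\frac{64hL}{\Lambda G}\le\frac{256h^2w}\Lambda\le\frac18 .$$

Let $Z$ be the number of the $T_0$ bags with $k_h\ge G/2$. It is binomial, with mean $\theta T_0/2\ge32$. Winning by rule 3 requires $ZG/2\le M_0$, that is, $Z\le\langle Z\rangle/2$. By Chebyshev's inequality this has probability at most $4/\langle Z\rangle\le1/8$.

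Hence $p_h\le1/4$, and (14) gives $p_0\le1/2$.

*(viii) Adding the topics.* Each topic occurs at least $T_0$ times with probability at least $1-4d/T\ge1/2$, again by Chebyshev's inequality. It therefore contributes at least $M_0/4$ expected mistakes. Using (10) and $d\ge1/(2\gamma^2\Lambda^4)$,

$$\langle M_T\rangle\ge\frac{dG\sqrt{T_0}}{32\Lambda}\ge\frac{16L}{\Lambda^2}\sqrt{\frac{dT}2}\ge\frac{8L\sqrt T}{\gamma\Lambda^4}.$$

This is an average over the keys, so some choice of keys attains it. That choice fixes the teacher and the distribution of bags. Since $\Lambda^4\le(LT)^\delta$, we have proved (5). ∎

### *Illustration 1*

Tuning $\lambda$ alone cannot give Theorem 1. Repeat a single bag of two orthogonal patterns, with teacher $\mathbf B=(\boldsymbol\xi_1-\boldsymbol\xi_2)/\sqrt2$. The margin is $1/\sqrt2$.

Suppose the student starts from $\mathbf J=0$, always answers with its own classifications, and makes the step (3) with any schedule $\lambda_q$. By induction, $\mathbf J$ remains a multiple of $\boldsymbol\xi_1+\boldsymbol\xi_2$. Its two answers always agree, and it makes one mistake on every bag. With guessing, Theorem 1 bounds the expected total by $17\sqrt T$.

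The same bag shows that Theorems 1 and 2 have no counterpart for the "hidden instance" feedback of [1], which is $|\sum_ls_l-\sum_lt_l|/(2L)$. The teachers $\mathbf B$ and $-\mathbf B$ give identical feedback of that kind. Every student therefore makes at least $T$ expected mistakes against one of them.

### *Illustration 2*

Dependence within bags is essential for Theorem 3. Suppose all patterns are independent draws from one distribution, which is arbitrary apart from (1). Let the student never guess, and let it process bags in pairs with unchanged synapses.

Write $e,e'$ for the two errors and $\mathbf U,\mathbf U'$ for the two sums $\sum_ls_l\mathbf x_l$. Each bag sets the associative strength of the other:

$$\Delta\mathbf J=\big[(1-\tfrac1L)e'-e\big]\mathbf U+\big[(1-\tfrac1L)e-e'\big]\mathbf U'. \tag{15}$$

This is a particular form of the tuning of $\lambda$ by observed errors proposed in [1, 3]. Similar centring is used in learning from label proportions [16]. Starting from $\mathbf J=0$, it gives

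$$\langle M_T\rangle\le24L/\gamma^2\qquad\text{for all }T.$$

To see this, condition on $\mathbf J$. Let $z$ indicate an error on a random pattern, and put $\epsilon=\langle z\rangle$. Independence gives

$$\langle e\mathbf U\rangle=-\langle zt\mathbf x\rangle+(L-1)\epsilon\langle s\mathbf x\rangle,\qquad\langle e'\mathbf U\rangle=L\epsilon\langle s\mathbf x\rangle .$$

Hence $\langle\Delta\mathbf J\rangle=2\langle zt\mathbf x\rangle$, and the first two conditions in (6) hold with $\mu=2\epsilon$. For the third, rewrite (15) as

$$\Delta\mathbf J=-(e-e')(\mathbf U-\mathbf U')-\frac{e'\mathbf U+e\mathbf U'}L .$$

Up to sign, the first term is $L^{-1}(\sum_la_l)(\sum_l\mathbf g_l)$, where $a_l=z_l-z_l'$ and $\mathbf g_l=s_l\mathbf x_l-s_l'\mathbf x_l'$. The pairs $(a_l,\mathbf g_l)$ are independent and centred, with $|\mathbf g_l|\le2$ and $\langle a_l^2\rangle\le2\epsilon$. The mean square of the product of the two sums has at most $3L^2$ nonzero terms, each at most $8\epsilon$. So the first term has mean square at most $24\epsilon$.

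The second term has length at most $e+e'$, and hence mean square at most $4\epsilon$. Together these give $\langle|\Delta\mathbf J|^2\rangle\le(\sqrt{24}+2)^2\epsilon\le24\mu$. A pair of bags costs $L\mu$ mistakes on average, so (7) proves the claim.

### References

[1] R. Kühn, I.-O. Stamatescu, *Learning with incomplete information – and the mathematical structure behind it*, arXiv:q-bio/0608023.

[2] R. Kühn, I.-O. Stamatescu, *A two step algorithm for learning from unspecific reinforcement*, J. Phys. A 32 (1999); arXiv:cond-mat/9902354.

[3] M. Biehl, R. Kühn, I.-O. Stamatescu, *Learning structured data from unspecific reinforcement*, arXiv:cond-mat/0001405.

[4] O. Regev, *On lattices, learning with errors, random linear codes, and cryptography*, J. ACM 56 (2009).

[5] A. B. J. Novikoff, *On convergence proofs on perceptrons*, Symposium on the Mathematical Theory of Automata (1962).

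[6] R. J. Williams, *Simple statistical gradient-following algorithms for connectionist reinforcement learning*, Machine Learning 8 (1992).

[7] S. Kakade, S. Shalev-Shwartz, A. Tewari, *Efficient bandit algorithms for online multiclass prediction*, ICML 2008.

[8] Y. Shibukawa, T. Tsuchiya, S. Sakaue, K. Yamanishi, *Bandit and delayed feedback in online structured prediction*, NeurIPS 2025; arXiv:2502.18709.

[9] P. Auer, P. M. Long, *Structural results about on-line learning models with and without queries*, Machine Learning 36 (1999).

[10] A. Daniely, T. Helbertal, *The price of bandit information in multiclass online classification*, COLT 2013; arXiv:1302.1043.

[11] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, C. Zhang, *Bandit multiclass linear classification: efficient algorithms for the separable case*, ICML 2019; arXiv:1902.02244.

[12] N. Golowich, A. Moitra, D. Rohatgi, *Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning*, arXiv:2404.03774.

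[13] A. R. Klivans, A. A. Sherstov, *Cryptographic hardness for learning intersections of halfspaces*, J. Comput. Syst. Sci. 75 (2009).

[14] D. P. Helmbold, N. Littlestone, P. M. Long, *Apple tasting*, Information and Computation 161 (2000).

[15] G. Asharov, A. Jain, A. López-Alt, E. Tromer, V. Vaikuntanathan, D. Wichs, *Multiparty computation with low communication, computation and interaction via threshold FHE*, EUROCRYPT 2012.

[16] R. Busa-Fekete et al., *Easy learning from label proportions*, NeurIPS 2023; *Nearly optimal sample complexity for learning with label proportions*, ICML 2025.
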